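# Linearity Identification from Gradients on Spline Features: The Exact Limit of the Trace Norm Relaxation

Claude

*Autonomous unpublished manuscript*

**Abstract**

In a partial linear single-index model with unknown link, one can look for the linear covariates by applying gradient-based dimension reduction to spline features. These features lie on a surface, so the data determine only the tangential part of the gradient. This paper asks whether the missing part can be supplied so that the index appears. We first show that no fixed kernel produces the intended rank-one matrix in all models. We then study the completion of smallest trace norm and find its limit as the knots are refined. Between different covariates, the limit is the true rank-one matrix multiplied by a Brownian covariance, whose time parameter solves a load balancing problem. Inactive and nonlinear covariates are always classified correctly. A linear covariate is classified correctly if and only if its load is constant, which gives sharp thresholds in examples. The same convex program recovers several additive indices at once when no covariate dominates.

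**Key Words and Phrases:** Additive index; load balancing; structure identification; sufficient dimension reduction; trace norm.

## 1 Introduction

Partial linear models let some covariates act linearly and others through unknown curves. Deciding which covariates belong to which group is itself a statistical problem. For a known link it was treated by Zhang, Cheng and Liu (2011) and Huang, Wei and Ma (2012). With an unknown link the model is

$$y=G(F(x),\varepsilon),\qquad F(x)=\sum_{j=1}^d f_j(x_j),\qquad x\in\Omega=[0,1]^d, \tag{1.1}$$

where $\varepsilon$ is independent of $x$, and each $f_j$ may be constant, linear or nonlinear. For a smooth monotone link and additive noise, Horowitz and Mammen (2007) obtain optimal rates by non-convex least squares.

Lv (manuscript) proposed a convex route. Each covariate is expanded in $M$ cubic splines, so that $F$ becomes a linear function $\theta_o^\top\Phi(x)$ of $Md$ features. The gradient-based kernel dimension reduction (gKDR) of Fukumizu and Leng (2014) is applied to these features. A semidefinite program then gives a matrix of trace one, and its diagonal is thresholded.

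This construction raises a question that seems not to have been asked. The method uses a gradient with $Md$ coordinates, but $\Phi(\Omega)$ has dimension $d$. *Can the undetermined coordinates be filled in so that the gradient outer product reveals the linear covariates?*

We give three answers.

1. A fixed kernel fills in the gradient linearly, and this cannot give the intended matrix in all models (Proposition 1).
2. The completion of smallest trace norm can be analysed exactly, whether or not it recovers the index (Theorem 1). This yields a necessary and sufficient condition for the correct classification of each covariate (Theorem 2).
3. When the effects are spread over enough covariates, the same completion recovers $k$ additive indices under an unknown link of $k$ arguments (Theorem 3).

The trace norm is an established device in feature learning (Argyriou, Evgeniou and Pontil, 2008; Follain and Bach, 2024), and it is closely tied to iterated gradient outer products (Radhakrishnan, Belkin and Drusvyatskiy, 2025). Recent guarantees for such products, as in Zhu et al. (2026), concern linear indices.

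For nonlinear features, Bigoni et al. (2022) minimize a non-convex loss. Nouy and Pasco (2025) reduce the case of one feature to a different eigenvalue problem, which needs no load condition, and treat several features greedily. The extension of Pasco and Nouy (2026) requires a family of functions sharing the features. We know of no earlier convex program proved to recover several nonlinear additive features exactly from the gradient of one scalar function.

Our program is also a matrix completion problem with a deterministic pattern. Sufficient conditions for recovery are given by Liu et al. (2018) and Lee et al. (2023), and Cosse and Demanet (2018) show that the trace norm can fail already in rank one. The set condition (H) below, which separates recovery from failure, is of the type of Hall's marriage condition. It is close to the criterion of Lance (1969) and Hopenwasser (1980) for mapping one vector to another by a contraction with prescribed support. Our main contribution is the explicit solution on both sides of this condition, and its consequences for linearity.

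Section 2 defines the estimator and the loads. Section 3 states the results, and Section 4 computes three examples. The proofs are in the Appendix.

## 2 Problem Formulation

**Notation:** We write $|\cdot|$ for the Euclidean norm or for Lebesgue measure, $\|\cdot\|$ for $L^2$ norms, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. All integrals are Lebesgue integrals. For a function $h$ on $\Omega$, $\mathbb E_j[h]$ is its integral over all coordinates except $x_j$. Let $\mathcal A=\bigoplus_{j=1}^dL^2[0,1]$.

Choose a basis $\phi_1(t)=t,\phi_2,\dots,\phi_M$ of the cubic splines modulo constants whose derivatives are orthonormal in $L^2[0,1]$. The results of Section 3 refer to this normalization. Let $\Phi(x)=(\phi_l(x_j))_{j,l}$, and let $J(x)$ be its $Md\times d$ Jacobian. The map $\theta\mapsto(\sum_l\theta_{jl}\phi_l')_j$ identifies $\mathbb R^{Md}$ isometrically with a subspace $\mathcal A_M$ of $\mathcal A$. The true index corresponds to $\theta_o=(f_j')_j\in\mathcal A$, whether or not the $f_j$ are splines.

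Fix a real function $\psi$ of the response, and let $m(x)=\mathbb E[\psi(y)\mid x]=\Lambda(F(x))$. Fix also a bounded weight $w>0$, such as the design density or $w=1$. The identifiable gradient is

$$a=\sqrt w\,\nabla m=g\,\nabla F,\qquad g=\sqrt w\,\Lambda'(F). \tag{2.1}$$

A *completion* of $a$ is a field $v\in L^2(\Omega;\mathbb R^{Md})$ with $J^\top v=a$. If the $f_j$ are splines, the desired completion is $v=g\theta_o$.

### 2.1 The gKDR Matrix on Spline Features

Let $Z=\Phi(x)$. The population gKDR matrix is the Gram matrix $\mathsf M$, under the design law, of the fields

$$v_b(z)=C_{YZ}(C_{ZZ}+\eta I)^{-1}\,\partial k_{\mathcal Z}(\cdot,z)/\partial z_b,\qquad b=1,\dots,Md.$$

Here $C_{YZ}$ and $C_{ZZ}$ are the kernel covariance operators, and $\eta\ge0$ is any value for which $\mathsf M$ is defined. The rationale of the method is that $\mathsf M$ should be a positive multiple of $\theta_o\theta_o^\top$.

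**Proposition 1.** *Let $d\ge2$. Fix any design law, any two kernels, any $\eta$, and any cubic spline basis with $\phi_1(t)=t$. Consider binary responses with success probabilities*

$$m_\pm=\tfrac14+\tfrac18(x_1\pm x_2)^2,\qquad m_0=\tfrac14+\tfrac18(x_1^2+x_2^2).$$

*In at least one of these three instances of (1.1), $\mathsf M$ is not a positive multiple of $\theta_o\theta_o^\top$.*

### 2.2 A Convex Completion of the Gradient

The obstruction in Proposition 1 is that the completion depends linearly on the regression function. We therefore let the data choose the completion.

Let $\hat a\neq0$ be any estimate of $a$, for example from a kernel or local polynomial fit, and put $\delta=\sum_j\|\hat a_j-a_j\|$. Define

$$\hat N=\min_{J^\top v=\hat a}\operatorname{tr}\Big(\int vv^\top\Big)^{1/2},\qquad \widehat\Theta=\hat N^{-1}\Big(\int\hat v\hat v^\top\Big)^{1/2}, \tag{2.2}$$

where $\hat v$ is any minimizer. The problem is feasible, because $\hat a$ can be placed in the linear coordinates. Its objective is a norm equivalent to the $L^2$ norm, so a minimizer exists.

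The identity $(\operatorname{tr}S^{1/2})^2=\inf\{\operatorname{tr}(\Theta^{-1}S):\Theta\succ0,\ \operatorname{tr}\Theta=1\}$ gives the equivalent form

$$\hat N^2=\inf_{\Theta\succ0,\ \operatorname{tr}\Theta=1}\int\hat a^\top(J^\top\Theta J)^{-1}\hat a .$$

Thus (2.2) is a convex program over the same trace-one matrices as Lv's program.

We describe $\widehat\Theta$ by its kernel and by two sums of diagonal entries:

$$\hat K_{ij}(s,t)=\sum_{l,l'}\widehat\Theta_{il,jl'}\phi_l'(s)\phi_{l'}'(t),\qquad \hat A_j=\sum_{l\ge1}\widehat\Theta_{jl,jl},\qquad \hat L_j=\sum_{l\ge2}\widehat\Theta_{jl,jl}.$$

Covariate $j$ is declared active if $\hat A_j$ exceeds a threshold, and nonlinear if $\hat L_j$ does.

### 2.3 Balanced Loads

For a single index we use two conditions.

(i) Each $f_j$ is $C^1$, and either $f_j'\equiv0$ or $f_j'\ne0$ a.e. The set $\mathcal S$ of active covariates, those of the second kind, has at least two elements.

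(ii) The function $\Lambda$ is $C^1$, and $g\neq0$ a.e.

Neither $\Lambda$ nor the $f_j$ need be monotone. Rescaling $F$ and $\psi$, which does not affect $\widehat\Theta$, we assume that $\sum_j\int f_j'^2=\int g^2=1$.

An *allocation* is a family of measurable functions $\pi_j\ge0$ on $\Omega$, $j\in\mathcal S$, with sum one. It divides the mass $g(x)^2$ among the coordinates of $x$. Its *loads* $T_j\ge0$ are defined by

$$f_j'(t)^2\,T_j(t)^2=\mathbb E_j[\pi_jg^2](t).$$

Put $\underline T(x)=\min_{j\in\mathcal S}T_j(x_j)$. The allocation is *balanced* if, for a.e. $x$, $\pi_j(x)>0$ implies $T_j(x_j)=\underline T(x)$. In words, every point sends its mass to its least loaded coordinates. This is a continuous version of a notion of Fujishige (1980) and Hajek (1990).

**Lemma 1.** *Under (i) and (ii), balanced allocations exist and all have the same loads. These loads have the following properties.*

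*(a) $0<T_j<\infty$ a.e., and $N:=\sum_{j\in\mathcal S}\int f_j'^2T_j=\int g^2/\underline T\le1$.*

*(b) If $i\ne j$ are active, then $|\{s:T_i(s)\ge T_j(t)\}|>0$ for a.e. $t$.*

*(c) The loads all equal one constant, necessarily $1$, if and only if*

$$\sum_{j\in\mathcal S}\int_{B_j}f_j'^2\ \le\ \int_{\bigcup_{j\in\mathcal S}\{x:\,x_j\in B_j\}}g^2\qquad\text{for all Borel sets }B_j\subset[0,1]. \tag{H}$$

From now on $T_j$ denotes the balanced load. For inactive $j$ we put $T_j=0$; such $j$ do not enter $\underline T$.

## 3 Statistical Properties

In Theorems 1 and 2 we assume (i) and (ii). We let the largest knot spacing tend to zero and suppose that $\delta\to0$ in probability. No relation between these two speeds is needed. All limits are in probability and hold for every choice of minimizer.

**Theorem 1.** *Define*

$$K_{ij}(s,t)=N^{-1}f_i'(s)\,f_j'(t)\,\min\{T_i(s),T_j(t)\}. \tag{3.1}$$

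*Then $\hat N\to N$, and the following hold.*

*(a) $\hat K_{jj}(t,t)\to K_{jj}(t,t)$ in $L^1[0,1]$ for every $j$.*

*(b) $\hat K_{ij}\to K_{ij}$ in $L^2([0,1]^2)$ for all $i\ne j$.*

*(c) $\hat K_{jj}\to K_{jj}$ in $L^2([0,1]^2)$ if $j$ is inactive, or if the essential range of $T_j$ is contained in that of $T_i$ for another active $i$.*

The kernel (3.1) is the covariance of $N^{-1/2}f_j'(t)\,\mathsf B(T_j(t))$, where $\mathsf B$ is a single Brownian motion. The next theorem says which parts of the model structure survive this distortion.

**Theorem 2.** *There is a constant $c>0$, depending on the model, for which the following hold.*

*(a) $\hat A_j\to N^{-1}\int f_j'^2T_j$. This limit is positive exactly when $j$ is active.*

*(b) Let $j$ be active. If $f_j$ is linear and $T_j$ is a.e. constant, then $\hat L_j\to0$. In every other case, $\mathbb P(\hat L_j\ge c)\to1$.*

*(c) If (H) holds, then $\|\widehat\Theta-\theta_o\otimes\theta_o\|_F\to0$. Otherwise this distance is at least $c$ with probability tending to one.*

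*Moreover, if (H) holds, $\theta_o\in\mathcal A_M$ and $\hat a=a$, then $\widehat\Theta=\theta_o\theta_o^\top$ exactly.*

With a sufficiently small fixed threshold, only one kind of error can therefore persist. A linear covariate is declared nonlinear when its load is not constant.

We now allow several indices. In (1.1), let the $f_j$ be $C^1$ with values in $\mathbb R^k$, and let $\Lambda$ be $C^1$ on $\mathbb R^k$. Put

$$\gamma_j=f_j',\qquad g=\sqrt w\,\nabla\Lambda(F),\qquad \Sigma=\int gg^\top,$$

so that $a_j=\gamma_j^\top g$. Assume $\Sigma\succ0$, and normalize so that $\sum_j\int\gamma_j\gamma_j^\top=I$ and $\operatorname{tr}\Sigma^{1/2}=1$. With $u=\Sigma^{-1/2}g$, we replace (i) and (ii) by the following condition.

(iii) There are positive constants $\kappa,R,\rho$ with $100\rho R^2\le\kappa^3$ such that, a.e. and for all $j$,

$$|u|^2\le R,\qquad \mathbb E_j[uu^\top]\succeq\kappa I,\qquad \sum_i\gamma_i(x_i)\gamma_i(x_i)^\top\succeq\kappa I,\qquad|\gamma_j|^2\le\rho .$$

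Let $\mathcal T=\{(\gamma_j^\top c)_j:c\in\mathbb R^k\}\subset\mathcal A$ be the index space, and let $P^\perp$ project onto its orthogonal complement. Let $\Theta_o$ be the operator with kernel $\gamma_i(s)^\top\Sigma^{1/2}\gamma_j(t)$. Its range is $\mathcal T$. Finally, let $\gamma_j^M$ be the coordinatewise projection of $\gamma_j$ onto the span of the $\phi_l'$, and put $\delta_M=\sum_j\|g^\top(\gamma_j-\gamma_j^M)\|$.

**Theorem 3.** *Under (iii), for all knots and every minimizer in (2.2),*

$$\|\widehat\Theta-\Theta_o\|_F^2+\operatorname{tr}(P^\perp\widehat\Theta)\le C(\delta+\delta_M),$$

*where $C$ is an absolute constant. In particular, recovery is exact when $\delta=\delta_M=0$.*

*If $t_n\to0$ and $\delta+\delta_M=o_p(t_n)$, then with probability tending to one, $\{j:\hat L_j>t_n\}$ is exactly the set of covariates that enter some index nonlinearly.*

When the effects are evenly spread, $\rho$ has order $k/d$. Condition (iii) then holds for large $d$ in partial linear models, in the following sense.

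**Corollary 1.** *Let $w=1$ and $\kappa_0>0$. Fix $\Lambda\in C^1(\mathbb R^k)$ with bounded gradient, such that $c^\top\nabla\Lambda\not\equiv0$ for all $c\ne0$. There is $\rho_0>0$ such that (iii) holds, for any $d$, whenever the normalized components satisfy*

$$\int f_j=0,\qquad|\gamma_j|^2\le\rho_0,\qquad\sum_{j\text{ linear}}\gamma_j\gamma_j^\top\succeq\kappa_0I .$$

These results concern the step from the gradient to the model structure. The rate in the sample size is inherited from $\hat a$, and we do not claim that it is minimax.

## 4 Examples

The examples are computed exactly. Throughout, $w=1$ and $d\ge2$. When all covariates are active, taking complements turns (H) into

$$\int_{C_1\times\dots\times C_d}g^2\le\sum_j\int_{C_j}f_j'^2\qquad\text{for all Borel sets }C_j. \tag{4.1}$$

### 4.1 The Ordinary Partial Linear Model

Let $\Lambda$ be linear, so that $g^2\equiv1$. If $f_j$ is linear, shifting $x_j$ modulo one maps balanced allocations to balanced allocations. By uniqueness, $T_j$ is invariant under all shifts and hence constant. Every covariate is therefore classified correctly.

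This can happen although the index is not recovered. For $m=x_1^2+x_2$, the normalized $f_1'(t)^2=12t^2/7$ exceeds one near $t=1$, so (H) fails.

### 4.2 An Exponential Link

Let $m=\exp\{c(x_1+\dots+x_d)\}$ with $c>0$, and put $b=2c$. Then $f_j'^2=1/d$, and $g^2$ is the product of the densities $be^{bx_j}/(e^b-1)$. We claim that

$$\text{(H) holds}\iff d\ge\frac{e^{2c}-1}{2c}. \tag{4.2}$$

For necessity, take $B_1=[0,t]$, leave the other sets empty, and let $t\to0$.

For sufficiency, a set of length $t$ has marginal mass at most $h(t)=(1-e^{-bt})/(1-e^{-b})$. We have $h(1)=1$ and

$$\frac{th'(t)}{h(t)}=\frac{bt}{e^{bt}-1}\ge\frac{b}{e^b-1}\ge\frac1d .$$

Hence $h(t)\le t^{1/d}$, and (4.1) follows from the inequality of arithmetic and geometric means.

By symmetry all $T_j$ coincide, so below the threshold none of them is constant. For $m=e^{x_1+\dots+x_d}$, all covariates are correctly declared linear when $d\ge4$. All are declared nonlinear when $d=2$ or $3$.

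### 4.3 Power Components

Let $m=\sum_jx_j^r$ with $r\ge1$, and put $\alpha=2r-1$. After normalization, $f_j'^2=\alpha t^{\alpha-1}/d$. If $d\ge\alpha$, then

$$\sum_j\int_{C_j}f_j'^2\ge\frac1d\sum_j|C_j|^\alpha\ge\frac1d\sum_j|C_j|^d\ge\prod_j|C_j|,$$

so the index is recovered.

If $d<\alpha$, allocate each point to its largest coordinate. This gives $T_j(t)^2=d\,t^{d-\alpha}/\alpha$. The load is decreasing, so the allocation is balanced. By Theorem 1, all blocks converge, and

$$N=\frac{2\sqrt{d\alpha}}{d+\alpha},\qquad K_{ij}(s,t)\propto(st)^{r-1}\max(s,t)^{(d-\alpha)/2}.$$

Thus $x_1^2+x_2^2+x_3^2$ gives a limit of rank one, whereas $x_1^2+x_2^2$ gives a limit of infinite rank.

## APPENDIX

### Proof of Proposition 1

For a fixed design, $C_{YZ}$ is affine in the conditional law of $y$. Since $m_0=(m_++m_-)/2$, the fields satisfy $v^0_b=(v_b^++v_b^-)/2$. Hence $\mathsf M^0_{bb}\le(\mathsf M^+_{bb}+\mathsf M^-_{bb})/2$.

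If $\mathsf M^+$ and $\mathsf M^-$ have the intended form, their diagonal entries vanish at all nonlinear coordinates. So do those of $\mathsf M^0$, although its index $x_1^2+x_2^2$ is nonlinear. □

### Proof of Lemma 1

*Existence.* The allocations form a convex, weakly compact set in $L^2$. The functional

$$\Psi(\pi)=\sum_{j\in\mathcal S}\int f_j'^2T_j=\sum_{j\in\mathcal S}\int|f_j'|\,(\mathbb E_j[\pi_jg^2])^{1/2}$$

is concave and norm continuous, so it has a maximizer.

Suppose that the maximizer is not balanced. Then there are $i\ne j$, numbers $0<\tau<\tau'$ and a set $D$ of positive measure on which $\pi_j>0$, $T_i(x_i)\le\tau$ and $T_j(x_j)\ge\tau'$. Put $\mu=\int_D\pi_jg^2>0$, and move $\eta\pi_j1_D$ from $\pi_j$ to $\pi_i$. The $j$th term of $\Psi$ loses at most $\eta\mu/(2\tau'\sqrt{1-\eta})$. By Fatou's lemma, the gain of the $i$th term, divided by $\eta$, has lower limit at least $\mu/(2\tau)$ as $\eta\downarrow0$. This contradicts maximality.

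*Part (a).* For any balanced allocation and any Borel function $\chi\ge0$,

$$\int g^2\chi(\underline T)=\sum_{j\in\mathcal S}\int\pi_jg^2\chi(T_j)=\sum_{j\in\mathcal S}\int f_j'^2T_j^2\chi(T_j). \tag{A.1}$$

The choice $\chi=1_{\{0\}}$ shows that $\underline T>0$ a.e., and hence that $T_j>0$ a.e. The choice $\chi=1$ gives $\sum_j\int f_j'^2T_j^2=1$. So $T_j<\infty$ a.e., and $N\le1$ by the Cauchy–Schwarz inequality. The choice $\chi(\tau)=1/\tau$ completes (a).

*Uniqueness.* Let $T$ be a balanced load. Let $\tilde\pi$ be any allocation, with loads $\tilde T_j$ and value $\tilde N=\Psi(\tilde\pi)$. Then

$$\sum_{j\in\mathcal S}\int f_j'^2\tilde T_j^2/T_j=\sum_{j\in\mathcal S}\int\tilde\pi_jg^2/T_j\le\int g^2/\underline T=N .$$

Therefore $\sum_{j\in\mathcal S}\int f_j'^2(\tilde T_j-T_j)^2/T_j\le2(N-\tilde N)$. If $\tilde\pi$ is also balanced, exchanging the roles gives $N=\tilde N$, and so $T=\tilde T$.

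*Part (b).* Let $D$ be the set of $t$ for which $T_i<T_j(t)$ a.e. For a.e. $x$ with $x_j\in D$ we have $\pi_j(x)=0$. Thus $T_j=0$ a.e. on $D$, and $D$ is null by (a).

*Part (c).* A common constant load equals $1$, by (A.1) with $\chi=1$. In that case the left side of (H) is $\sum_j\int\pi_jg^21_{B_j}(x_j)$, so (H) holds.

Conversely, assume (H) and take $B_j=\{T_j<1\}$. By (A.1), the right side of (H) is $\sum_j\int_{B_j}f_j'^2T_j^2$. Hence every $B_j$ is null. Together with $\sum_j\int f_j'^2T_j^2=1$, this gives $T_j=1$ a.e. for all active $j$. □

### Factorizations

We use the standard factorization formula for the trace norm (Srebro, Rennie and Jaakkola, 2005). A *factorization* of a field $a$ consists of square integrable maps $p:\Omega\to\mathbb R^\ell$ and $q_j:[0,1]\to\mathbb R^\ell$, for some finite $\ell$, such that

$$a_j(x)=\langle p(x),q_j(x_j)\rangle\qquad\text{a.e., for every }j.$$

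Its *cost* is $\frac12(\|p\|^2+\sum_j\|q_j\|^2)$. Let $q^l\in\mathcal A$ collect the $l$th coordinates of the $q_j$. If all $q^l$ lie in $\mathcal A_M$, then $\sum_lp_lq^l$ is a completion whose trace norm is at most the cost.

A factorization of $a$ can be *patched* into one of another field $\tilde a$. For each $j$ with $\delta_j=\|\tilde a_j-a_j\|>0$, append one coordinate. It equals $(\tilde a_j-a_j)/\sqrt{\delta_j}$ in $p$, the constant $\sqrt{\delta_j}$ in $q_j$, and zero in the other $q_i$. The cost rises by $\sum_j\delta_j$, and the new $q^l$ lie in $\mathcal A_M$.

The singular value decomposition of $\hat v$ gives a factorization of $\hat a$ with cost $\hat N$ and $\sum_lq^l\otimes q^l=\hat N\widehat\Theta$. Patching it gives a factorization of $a$, which we call the *fitted factorization*. It has cost $\hat N+\delta$ and satisfies

$$\langle q_i(s),q_j(t)\rangle=\hat N\hat K_{ij}(s,t)+\delta_j1_{\{i=j\}},\qquad\Big\|q_j-\int q_j\Big\|^2=\hat N\hat L_j. \tag{A.2}$$

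Under (i) and (ii), we write $r=p/g$, and $z_j=q_j/f_j'$ for $j\in\mathcal S$. Every factorization of $a$ then satisfies

$$\langle r(x),z_j(x_j)\rangle=1\qquad\text{a.e., for }j\in\mathcal S. \tag{A.3}$$

**Lemma 2.** *Assume (i) and (ii). If a factorization of $a$ has cost $N+\Delta$, then*

$$\big\|\,|p|-|g|\,\underline T^{-1/2}\big\|^2+\sum_{j=1}^d\big\|\,|q_j|-|f_j'|\,T_j^{1/2}\big\|^2\le2\Delta .$$

*In particular, $\Delta\ge0$.*

*Proof.* By Lemma 1(a), the left side equals $2(N+\Delta)+2N-2I$, where

$$I=\int g^2|r|\,\underline T^{-1/2}+\sum_{j\in\mathcal S}\int f_j'^2|z_j|T_j^{1/2}=\sum_{j\in\mathcal S}\int\frac{\pi_jg^2}{T_j}\Big(|r|T_j^{1/2}+|z_j|T_j^{-1/2}\Big).$$

By (A.3), $|r||z_j|\ge1$, so the bracket is at least $2$. Hence $I\ge2N$. □

### Proof of Theorem 1

Here and in the next proof, we consider arbitrary deterministic sequences of knots, estimates and minimizers along which the spacing and $\delta$ tend to zero. The statements in probability follow from this.

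*Step 1: the value.* For $\nu\ge2$, let $\chi_\nu(\tau)$ be obtained by clipping $\tau$ to $[1/\nu,\nu]$ and rounding down to a multiple of $\nu^{-2}$. This function is nondecreasing and takes finitely many values. It tends to $\tau$ as $\nu\to\infty$, and

$$\tfrac12\min(\tau,1)\le\chi_\nu(\tau)\le\max(\tau,1).$$

On its finite range, choose vectors $\beta(\tau)$ with $\langle\beta(\tau),\beta(\tau')\rangle=\min(\tau,\tau')$. They exist because the Brownian covariance is positive semidefinite. Put $q_j=0$ for inactive $j$, and

$$q_j=f_j'\,\beta(\chi_\nu(T_j))\quad(j\in\mathcal S),\qquad p=g\,\frac{\beta(\chi_\nu(\underline T))}{\chi_\nu(\underline T)} .$$

Since $\underline T(x)\le T_j(x_j)$ for $j\in\mathcal S$, this is a factorization of $a$. Its cost is

$$\frac12\Big(\int\frac{g^2}{\chi_\nu(\underline T)}+\sum_j\int f_j'^2\chi_\nu(T_j)\Big),$$

which tends to $N$ as $\nu\to\infty$, by dominated convergence.

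For fixed $\nu$, project each $q^l$ onto $\mathcal A_M$. This does not raise the cost. The projections converge in $L^2$ as the spacing tends to zero, and $p$ is bounded. So the field being factorized tends to $a$ in $L^2$. Patching to $\hat a$, and then letting $\nu\to\infty$, gives $\limsup\hat N\le N$.

Lemma 2, applied to the fitted factorization, gives $\hat N+\delta\ge N$. Hence $\hat N\to N$ and $\Delta\to0$.

*Step 2: the diagonal.* By Lemma 2, the fitted factorizations satisfy

$$|q_j|\to|f_j'|T_j^{1/2}\quad\text{in }L^2. \tag{A.4}$$

With (A.2), this proves (a) and all assertions about inactive covariates.

*Step 3: different covariates.* By Lemma 2, every subsequence has a further subsequence along which $|r|^2\to1/\underline T$ and $|z_j|^2\to T_j$ a.e. It suffices to work along it.

Let $i\ne j$ be active. For a.e. $x$ with $T_i(x_i)=\underline T(x)$, (A.3) gives

$$|z_i-T_ir|^2=|z_i|^2-2T_i+T_i^2|r|^2\to0 .$$

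Taking the inner product with $z_j(x_j)$ and using (A.3) again, we obtain $\langle z_i(x_i),z_j(x_j)\rangle\to T_i(x_i)$.

Consider a.e. pair $(s,t)$ with $T_i(s)\le T_j(t)$, and set $(x_i,x_j)=(s,t)$. By Lemma 1(b), the remaining coordinates for which $\underline T(x)=T_i(s)$ form a set of positive measure. Fubini's theorem and symmetry therefore give

$$\langle z_i(s),z_j(t)\rangle\to\min\{T_i(s),T_j(t)\}\quad\text{for a.e. }(s,t). \tag{A.5}$$

The functions $\langle q_i(s),q_j(t)\rangle$ are dominated by $|q_i(s)||q_j(t)|$, which converges in $L^2$ by (A.4). The generalized dominated convergence theorem proves (b).

*Step 4: one covariate.* Let $i$ be as in (c). By (A.5),

$$|z_i(s)-z_j(t)|^2\to|T_i(s)-T_j(t)|\quad\text{a.e.}$$

For a.e. $(t,t')$ and every $\eta>0$, we can choose $s$ with $|T_i(s)-T_j(t)|<\eta$ such that the preceding limits hold at $(s,t)$ and $(s,t')$. Replacing $z_j(t)$ by $z_i(s)$ gives

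$$\limsup\big|\langle z_j(t),z_j(t')\rangle-\min\{T_j(t),T_j(t')\}\big|\le\sqrt{\eta T_j(t')}+\eta .$$

Let $\eta\to0$ and use the same domination as in Step 3. □

*Remark.* With finite sums in place of integrals, the construction in Step 1 and Lemma 2 apply to any partially observed matrix $(g_xf_y)$ with nonzero entries and at least one observation in each row and column. Each row divides its mass $g_x^2$ among its observed columns. The matrix with entries $g_xf_y\min\{1,T_y/\underline T_x\}$ is then a completion of smallest trace norm.

### Proof of Theorem 2

Part (a) follows from Theorem 1(a), because $\hat A_j=\int\hat K_{jj}(t,t)\,dt$.

For (b), fix another active covariate $i$. Suppose first that $f_j'$ is constant and $T_j\equiv\tau$. Lemma 1(b), used in both directions, shows that $T_i\le\tau$ a.e. and that $T_i=\tau$ on a set of positive measure. So Theorem 1(c) applies, and $K_{jj}$ is constant. Therefore

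$$\hat L_j=\int\hat K_{jj}(t,t)\,dt-\iint\hat K_{jj}(s,t)\,ds\,dt\to0 .$$

Conversely, suppose that $\hat L_j\to0$ along some sequence. By (A.2), $q_j-\int q_j\to0$ in $L^2$. Then (A.4) shows that $f_j'^2T_j$ is constant, and Theorem 1(b) shows that $K_{ij}(s,t)$ does not depend on $t$.

For a.e. $(t,t')$, Lemma 1(b) lets us compare $K_{ij}(s,t)$ and $K_{ij}(s,t')$ at a point $s$ with $T_i(s)\ge\max\{T_j(t),T_j(t')\}$. It follows that $f_j'T_j$ is constant. Both constants are nonzero, so $f_j'$ and $T_j$ are constant. In every other case, $\hat L_j$ must therefore be bounded away from zero once the spacing and $\delta$ are small enough.

For (c), assume (H). Then $N=1$ and $T_j\equiv1$ for $j\in\mathcal S$. By Theorem 1, all blocks converge to $f_i'(s)f_j'(t)$.

Conversely, suppose that $\widehat\Theta\to\theta_o\otimes\theta_o$ along some sequence. Theorem 1(b) gives $\min\{T_i(s),T_j(t)\}=N$ a.e. for all active $i\ne j$. By Lemma 1(b), every active $T_j$ equals $N$, and so (H) holds.

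Finally, assume (H), $\theta_o\in\mathcal A_M$ and $\hat a=a$. The completion $g\theta_o$ has trace norm $1=N$, so the fitted factorization has $\Delta=0$. By Lemma 2, $q_j=0$ for inactive $j$, and $|r|=|z_j|=1$ for active $j$. Then (A.3) forces $z_j(x_j)=r(x)$ a.e. Since $|\mathcal S|\ge2$, all $z_j$ equal one constant unit vector. Now (A.2) gives $\widehat\Theta=\theta_o\theta_o^\top$. □

### Proof of Theorem 3

We construct a dual certificate, following the general scheme of Candès and Recht (2009). Let $\Gamma(x)$ be the $d\times k$ matrix with rows $\gamma_j(x_j)^\top$, so that $a=\Gamma g$. Put

$$Q=\Gamma^\top\Gamma,\qquad\Pi=\Gamma Q^{-1}\Gamma^\top,\qquad S_j=\mathbb E_j[uu^\top],\qquad\alpha=\kappa^{-3/2}\sqrt{R\rho}.$$

The normalizations imply $\kappa\le1\le R$. By (iii), $\alpha\sqrt R\le1/10$ and $\sqrt\rho\le1/10$.

For $h\in\mathcal A$, write $h(x)=(h_j(x_j))_j$. If $h\perp\mathcal T$, then $\Gamma^\top h$ has mean zero and is a sum of independent terms under Lebesgue measure. Hence

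$$\|\Gamma^\top h\|^2\le\rho\|h\|^2. \tag{A.6}$$

*Step 1: construction.* Let $\mathcal E$ be the Hilbert space of families $e=(e_j)$, with $e_j\in L^2([0,1];\mathbb R^k)$ and $\sum_j\int\gamma_je_j^\top=0$. Let $E(x)$ have rows $e_j(x_j)^\top$, and put $D=\Gamma^\top E$. By (A.6), $\int\|D\|_F^2\le\rho\|e\|^2$. Consequently,

$$R\|e\|^2\ge\int|(I-\Pi)Eu|^2\ge\Big(\kappa-\frac{R\rho}\kappa\Big)\|e\|^2\ge\frac\kappa2\|e\|^2,\qquad\Big|\int u^\top Q^{-1}Du\Big|\le\frac{R\sqrt\rho}{\kappa}\|e\| .$$

By the Riesz representation theorem, there is $e\in\mathcal E$ with $\|e\|\le2R\sqrt\rho/\kappa^2$ such that

$$\lambda=\Gamma Q^{-1}u+(I-\Pi)Eu$$

satisfies $\int\lambda^\top\tilde Eu=0$ for every $\tilde e\in\mathcal E$. Note that

$$\Gamma^\top\lambda=u,\qquad\lambda=Eu+\Gamma b\quad\text{with}\quad b=Q^{-1}(I-D)u,\qquad\sqrt\rho\,\|e\|\le\tfrac1{50}.$$

Define $Wh=\lambda^\top h$. Then $W(\Gamma c)=u^\top c$. For $h\perp\mathcal T$, the choice $\tilde e_j=h_jc$ gives $\int u\,Wh=0$. Together these say that

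$$\int u\,Wh=\sum_j\int\gamma_jh_j\qquad\text{for all }h\in\mathcal A. \tag{A.7}$$

*Step 2: a pointwise bound.* By (A.7), $\mathbb E_j[\lambda_ju]=\gamma_j$. That is,

$$S_je_j=\gamma_j-\mathbb E_j[u\,b^\top\gamma_j].$$

Bessel's inequality gives $|S_j^{-1/2}\mathbb E_j[u\xi]|^2\le\mathbb E_j[\xi^2]$ for scalar $\xi$. Also $|b|\le\kappa^{-1}\sqrt R\,(1+\|D\|_F)$. Therefore

$$|e_j|\le\alpha\Big(2+\big(\mathbb E_j\|D\|_F^2\big)^{1/2}\Big).$$

Write $D=\sum_iD_i$ with the independent centered terms $D_i=\gamma_ie_i^\top-\int\gamma_ie_i^\top$. Then

$$\big(\mathbb E_j\|D\|_F^2\big)^{1/2}\le\sqrt\rho\,|e_j|+2\sqrt\rho\,\|e\|\le\tfrac1{10}|e_j|+\tfrac1{25}.$$

It follows that $|e_j|\le3\alpha$ and $\|D_j\|_F\le6\alpha\sqrt\rho\le0.06$ a.e.

*Step 3: the norm of $W$.* Let $h\perp\mathcal T$ and $H=\Gamma^\top h$. Expand both $D$ and $H$ into independent centered terms. In $\int\|D\|_F^2|H|^2$, only the terms with four equal indices and the three pairings survive. The Cauchy–Schwarz inequality gives

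$$\int\|D\|_F^2|H|^2\le\big(0.06^2+3\cdot50^{-2}\big)\|H\|^2\le\|H\|^2 .$$

Hence $\|b^\top H\|\le2\kappa^{-1}\sqrt{R\rho}\,\|h\|\le\frac15\|h\|$.

Now $Wh=u^\top\sum_je_jh_j+b^\top H$ is orthogonal to the coordinates of $u$. Subtracting $u^\top\sum_j\int e_jh_j$ can thus only increase its norm. By independence,

$$\|Wh\|\le3\alpha\sqrt R\,\|h\|+\tfrac15\|h\|\le\tfrac12\|h\|. \tag{A.8}$$

*Step 4: conclusion.* The left side of the claimed inequality is at most $3$, so we may assume $\delta+\delta_M\le1/3$. The pair $p=\Sigma^{-1/4}g$, $q_j=\Sigma^{1/4}\gamma_j^M$ has cost at most one. Patching it to $\hat a$ gives $\hat N\le1+\delta+\delta_M$. Thus the fitted factorization has cost $1+\Delta$ with $\Delta\le2\delta+\delta_M$.

For the fitted factorization, write $q^l=\Gamma c_l+h^l$ with $h^l\perp\mathcal T$. We have

$$\sum_l\int p_l\,Wq^l=\int\lambda^\top a=\int u^\top g=1 .$$

By (A.7) and (A.8), $\|q^l\|^2-\|Wq^l\|^2\ge\frac34\|h^l\|^2$. Therefore

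$$\sum_l\|p_l-Wq^l\|^2+\tfrac34\sum_l\|h^l\|^2\le2\Delta. \tag{A.9}$$

In particular, $\hat N\ge1-\delta$ and $\hat N\operatorname{tr}(P^\perp\widehat\Theta)\le8\Delta/3$.

Next, $g=Q^{-1}\Gamma^\top a=\sum_lp_l(c_l+Q^{-1}\Gamma^\top h^l)$. Multiply by $u^\top$, integrate, and use (A.7) to get

$$\Sigma^{1/2}-\sum_lc_lc_l^\top=\sum_lc_l\int(p_l-Wq^l)u^\top+\sum_l\int p_l\,Q^{-1}\Gamma^\top h^l\,u^\top .$$

By Bessel's inequality and (A.6), the Frobenius norm of the right side is at most

$$\sum_l|c_l|\,\|p_l-Wq^l\|+\tfrac1{10}\sum_l\|p_l\|\,\|h^l\| .$$

Since $\sum_l(|c_l|^2+\|p_l\|^2)\le4$, this is $O(\sqrt\Delta)$ by (A.9), with an absolute constant. Using (A.9) once more gives $\|\sum_lq^l\otimes q^l-\Theta_o\|_F=O(\sqrt\Delta)$. The claimed bound follows from (A.2) and $|\hat N-1|\le\delta+\delta_M$.

For the last assertion, let $P_j$ project onto the mean-zero functions in block $j$, so that $\hat L_j=\operatorname{tr}(P_j\widehat\Theta)$. If $\gamma_j$ is constant, then $P_j\preceq P^\perp$ and $\hat L_j\le C(\delta+\delta_M)$. Otherwise $P_j\Theta_oP_j\ne0$, and

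$$\hat L_j\ge\|P_j\Theta_oP_j\|_F-\|\widehat\Theta-\Theta_o\|_F .\qquad\square$$

### Proof of Corollary 1

If the claim fails, there is a sequence of admissible models violating (iii) with $\rho=\max_j\sup|\gamma_j|^2\to0$. For $x$ uniform on $\Omega$,

$$\kappa_0I/12\preceq\operatorname{Cov}F(x)\preceq I .$$

The lower bound comes from the linear covariates, and the upper bound from the Poincaré inequality on $[0,1]$. Pass to a subsequence along which the covariance converges.

The summands of $F$ are independent, centered and bounded by $\sqrt\rho$. By Lindeberg's theorem, $F$ converges in law to a nondegenerate Gaussian vector $\xi$. Fixing one coordinate changes $F$ by at most $\sqrt\rho$. Hence $\int\nabla\Lambda(F)\nabla\Lambda(F)^\top$ and $\mathbb E_j[\nabla\Lambda(F)\nabla\Lambda(F)^\top](t)$ both converge to $\mathbb E[\nabla\Lambda(\xi)\nabla\Lambda(\xi)^\top]$, uniformly in $j$ and $t$.

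This limit is positive definite by the assumption on $\Lambda$. So (iii) eventually holds with $\kappa=\min(\kappa_0,1/2)$ and a fixed $R$, which is a contradiction. □

## References

Argyriou, A., Evgeniou, T. and Pontil, M. (2008). Convex multi-task feature learning. *Mach. Learn.*, 73, 243–272.

Bigoni, D., Marzouk, Y., Prieur, C. and Zahm, O. (2022). Nonlinear dimension reduction for surrogate modeling using gradient information. *Inf. Inference*, 11. arXiv:2102.10351.

Candès, E. J. and Recht, B. (2009). Exact matrix completion via convex optimization. *Found. Comput. Math.*, 9, 717–772.

Cosse, A. and Demanet, L. (2018). Stable rank one matrix completion is solved by two rounds of semidefinite programming relaxation. arXiv:1801.00368.

Follain, B. and Bach, F. (2024). Nonparametric linear feature learning in regression through regularisation. *Electron. J. Statist.*, 18.

Fujishige, S. (1980). Lexicographically optimal base of a polymatroid with respect to a weight vector. *Math. Oper. Res.*, 5, 186–196.

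Fukumizu, K. and Leng, C. (2014). Gradient-based kernel dimension reduction for regression. *J. Amer. Statist. Assoc.*, 109, 359–370.

Hajek, B. (1990). Performance of global load balancing by local adjustment. *IEEE Trans. Inform. Theory*, 36, 1398–1414.

Hopenwasser, A. (1980). The equation $Tx=y$ in a reflexive operator algebra. *Indiana Univ. Math. J.*, 29, 121–126.

Horowitz, J. L. and Mammen, E. (2007). Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. *Ann. Statist.*, 35, 2589–2619.

Huang, J., Wei, F. and Ma, S. (2012). Semiparametric regression pursuit. *Statist. Sinica*, 22, 1403–1426.

Lance, E. C. (1969). Some properties of nest algebras. *Proc. London Math. Soc.* (3), 19, 45–68.

Lee, H., Mazumder, R., Song, Q. and Honorio, J. (2023). Matrix completion from general deterministic sampling patterns. arXiv:2306.02283.

Liu, G., Liu, Q., Yuan, X.-T. and Wang, M. (2018). Matrix completion with deterministic sampling: theories and methods. arXiv:1805.02313.

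Lv, S. Linearity identification for general partial linear single-index models. Manuscript.

Nouy, A. and Pasco, A. (2025). Surrogate to Poincaré inequalities on manifolds for dimension reduction in nonlinear feature spaces. arXiv:2505.01807.

Pasco, A. and Nouy, A. (2026). Gradient-based collective and structured nonlinear dimension reduction with quadratic surrogates. arXiv:2602.01143.

Radhakrishnan, A., Belkin, M. and Drusvyatskiy, D. (2025). Linear recursive feature machines provably recover low-rank matrices. *Proc. Natl. Acad. Sci. USA*, 122.

Srebro, N., Rennie, J. and Jaakkola, T. (2005). Maximum-margin matrix factorization. *Adv. Neural Inf. Process. Syst.*, 17.

Zhang, H. H., Cheng, G. and Liu, Y. (2011). Linear or nonlinear? Automatic structure discovery for partially linear models. *J. Amer. Statist. Assoc.*, 106, 1099–1112.

Zhu, L., Davis, D., Drusvyatskiy, D. and Fazel, M. (2026). Average gradient outer product in kernel regression provably recovers the central subspace for multi-index models. arXiv:2605.15082.
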